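# A Sharp Threshold for Model Bias in Reparameterization Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reparameterization (RP) policy gradient methods save real interaction by differentiating through a model. The model is inexact, and smoothing it to control the gradient variance can make it less accurate still. We determine the worst-case value of such a model. Suppose it has error $\delta$, the learner may query it $M$ times, and the goal is a policy whose true gradient has norm at most $\epsilon$. For $\delta\gtrsim\epsilon\sqrt{\log(1/\epsilon)}$, there is a threshold at $\log M\asymp\delta^2/\epsilon^2$. Below it, every learner needs $\epsilon^{-3}$ real episodes, which is the rate achievable with no model. Above it, $\delta\epsilon^{-3}$ real episodes are necessary and sufficient. The threshold is tight up to universal constants, and both sample sizes are tight up to a factor $\sqrt{\log(1/\epsilon)}$. The lower bound holds for $1$-Lipschitz models with uniformly accurate predictions and Jacobians. If injective one-way functions exist, a polynomial gap persists for efficient learners that can read the model's code.

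## 1 Introduction

Real interaction is often the main cost of reinforcement learning (RL). Model-based methods reduce it by computing policy updates in a model of the dynamics. When the model is differentiable, the update can be obtained by backpropagation, which gives the reparameterization (RP) policy gradient (Heess et al., 2015; Clavera et al., 2020).

RP gradients suffer from variance and from bias. The variance can explode over long unrolls (Parmas et al., 2018). Zhang et al. (2023) bound the convergence of model-based RP methods in terms of both quantities, and propose spectral normalization of the model to control the variance. They note that smoothing can increase the model error. Their guarantee then stops at a floor set by the bias.

One would like to pass this floor by correcting the model with a few real episodes (Abbeel et al., 2006). Suppose the model predicts the value, gradient and Hessian of every policy to within $\delta$. Its best policy is then within $2\delta$ of optimal, so little seems left for real data to do. But a local method need not find the model's best policy. Does a nearly correct model reduce the number of real episodes needed to reach accuracy $\epsilon<\delta$, and how much simulation does this take?

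We answer this question for all learners, with the following results.

- With at most $\exp(c\delta^2/\epsilon^2)$ model queries, $\widetilde\Omega(\epsilon^{-3})$ real episodes are necessary. This covers every unroll length, critic, start-state distribution and bias correction.
- With $\exp(C\delta^2/\epsilon^2)\,\mathrm{poly}(1/\epsilon)$ model queries, $O(\delta\epsilon^{-3})$ real episodes suffice in any dimension, and this is nearly optimal.
- Under polynomial budgets, combining the model with real data therefore improves the worst-case gradient norm by at most a logarithmic factor over using just one of them.
- Under a standard cryptographic assumption, the obstruction persists when the model is given as a program.

Sections 2 and 3 define the problem, and Section 4 gives the algorithm. Section 5 states the results, and Section 6 compares them with earlier work. The proofs are in Appendix B.

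## 2 Background

**Reinforcement Learning.** An episode is a trajectory $\tau=(s_0,a_0,\dots,s_H)$ with $a_i\sim\pi_\theta(\cdot\mid s_i)$ and $s_{i+1}=f(s_i,a_i,\xi_i)$. The policy and the dynamics may depend on the step $i$. The policy class, the laws of $s_0$ and $\xi_i$, and the return $R(\tau)\in[0,1]$ are known, while $f$ is unknown. Let $P_\theta$ be the law of $\tau$ for $\theta\in\mathbb R^p$. The objective is
$$J(\theta)=\mathbb E_{P_\theta}[R]-\tfrac12\theta^\top\Lambda\theta,$$
where the weight decay matrix $0\preceq\Lambda\preceq I$ is known and may be zero. We call $\theta$ *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$.

**Stochastic Gradient Estimation.** Policies have positive densities that are twice continuously differentiable in $\theta$. As usual, we assume that expectations of bounded functions can be differentiated twice under the integral. Define
$$S_\theta(\tau)=\sum_i\nabla_\theta\log\pi_\theta(a_i\mid s_i),\qquad \mathcal H_\theta=S_\theta S_\theta^\top+\nabla_\theta S_\theta .$$
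Then
$$\nabla J(\theta)=\mathbb E_{P_\theta}[RS_\theta]-\Lambda\theta,\qquad \nabla^2J(\theta)=\mathbb E_{P_\theta}[R\,\mathcal H_\theta]-\Lambda. \tag{2.1}$$

Throughout, $0<\epsilon\le1/2$, and $c,C$ denote positive universal constants. Matrix norms are operator norms unless marked otherwise, and $\Phi$ is the standard normal distribution function.

## 3 Policy Gradients from an Inexact Model

### 3.1 Model Error

Replacing $f$ by a model $\widehat f$ gives a trajectory law $\widehat P_\theta$ and an objective $\widehat J$.

**Assumption 3.1** (Regular Policy). For every $\theta$, under both $P_\theta$ and $\widehat P_\theta$, we have $\mathbb E\exp(\|S_\theta\|^2)\le2$ and $\mathbb E\|\mathcal H_\theta\|^2\le1$.

**Assumption 3.2** (Accurate Model). For every $\theta$, we have $\chi^2(P_\theta\,\|\,\widehat P_\theta)\le\delta^2$, where $0<\delta\le1$.

Appendix A.1 relates these assumptions to bounded scores and to prediction error. They imply that $J$ is $2$-smooth. By (2.1) and Cauchy–Schwarz, they also give
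$$|J-\widehat J|\le\delta,\qquad\|\nabla J-\nabla\widehat J\|\le\delta,\qquad\|\nabla^2J-\nabla^2\widehat J\|\le\delta. \tag{3.1}$$
In particular, an RP estimator of $\nabla\widehat J$ has bias at most $\delta$.

### 3.2 Real Episodes and Model Queries

A learner may interleave two operations adaptively.

- In a *real episode*, it chooses arbitrary actions and observes the whole trajectory.
- In a *model query*, it makes up to $H$ adaptive evaluations. Each evaluation names a step and a point $(s,a,\xi)$, and returns the restriction of $\widehat f$ to the unit ball around that point.

An evaluation reveals all derivatives of the model at the point. One query therefore pays for a forward and a backward pass, along either a predicted or a real trajectory. The learner may also fit critics or residual models to anything it has seen.

Let $N^*(\epsilon,\delta,M)$ be the least $N$ with the following property. For every choice of the known quantities, some learner using at most $N$ real episodes and $M$ model queries returns an $\epsilon$-stationary point with probability at least $2/3$, for all $(f,\widehat f)$ satisfying Assumptions 3.1 and 3.2.

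## 4 Algorithmic Framework

### 4.1 Ascent on Real Data

We use the normalized recursive gradient method of Fang et al. (2018), with the Hessian-based update of Shen et al. (2019). The routine $\mathrm{Ascent}(\theta_0,\Gamma)$ sets $u=1/\lceil50/\epsilon\rceil$ and $K=\lceil50\Gamma/\epsilon\rceil$. It takes $T=K/u$ steps
$$\theta_{k+1}=\theta_k+u\,\frac{v_k-\Lambda\theta_k}{\|v_k-\Lambda\theta_k\|},$$
with the convention $0/0=0$.

When $k$ is a multiple of $1/u$, the vector $v_k$ is the average of $RS_{\theta_k}$ over $u^{-2}$ episodes from $P_{\theta_k}$. Otherwise, $v_k-v_{k-1}$ is the average of $R\,\mathcal H_{\theta'}(\theta_k-\theta_{k-1})$ over $u^{-1}$ episodes. Each of these uses an independent uniform point $\theta'$ of the segment $[\theta_{k-1},\theta_k]$ and is drawn from $P_{\theta'}$.

The *output* is a uniformly random element of $\{\theta_0,\dots,\theta_{T-1}\}$. The *endpoint* is $\theta_T$, and the *gain* is $J(\theta_T)-J(\theta_0)$. The routine uses a fixed number $N_0\le2K/u^2$ of episodes and stays within distance $K$ of $\theta_0$.

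### 4.2 Search in the Model

A run with small gain tends to output a stationary point. We therefore use the model to find a point from which a real run is unlikely to gain much. The search replays $\mathrm{Ascent}$ on selections of simulated trajectories, one of which is likely to imitate a real run.

Let $\Gamma=7\delta$, and set
$$\beta=\frac1{200N_0},\qquad \log\lambda=\Big(\frac K2+\sqrt{\log(2/\beta^2)}\Big)^2,\qquad B=\lceil2\lambda\log(1/\beta)\rceil .$$
Also let $r=\lceil13\log(40/\delta)\rceil$ and $B'=\lceil C\lambda^2\delta^{-2}\log(rB^{N_0}/\delta)\rceil$.

**Algorithm 1** Model Search Followed by Real Ascent

1. Set $\theta=0$. Repeat steps 2–4 at most $\lfloor1/\delta\rfloor+1$ times.
2. Draw the internal randomness of $\mathrm{Ascent}(\theta,\Gamma)$, and draw $N_0$ pools of $B$ trajectories from $\widehat P_\theta$. For every selection of one trajectory per pool, run $\mathrm{Ascent}$ with these as its episodes. Repeat this $r$ times independently. The *candidates* are $\theta$ and all the endpoints.
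3. Draw $B'$ fresh trajectories from $\widehat P_\theta$. For each candidate $\theta'$, let $W_{\theta'}=\prod_i\pi_{\theta'}(a_i\mid s_i)/\pi_\theta(a_i\mid s_i)$. Estimate $\widehat J(\theta')$ by the sample average of $R\min\{W_{\theta'},\lambda\}$, minus $\frac12\theta'^\top\Lambda\theta'$.
4. If some candidate's estimate exceeds that of $\theta$ by at least $3\delta$, move to that candidate. Otherwise leave the loop.
5. Return the output of $\mathrm{Ascent}(\theta,\Gamma)$ on real episodes.

## 5 Main Results

We first record what each source of information achieves alone. This part is standard.

**Proposition 5.1** (Baselines). The output of $\mathrm{Ascent}(\theta_0,\Gamma)$ fails to be $\epsilon$-stationary with probability at most $0.1+\mathbb P(\text{gain}>\Gamma)$. Hence $N^*(\epsilon,\delta,0)\le C\epsilon^{-3}$. Also, $N^*(\epsilon,\delta,M)=0$ if $\delta\le\epsilon/2$ and $M\ge C\epsilon^{-3}$.

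Our main theorem shows that the model loses almost all of its value once $\delta$ is slightly larger than $\epsilon$.

**Theorem 5.2** (Lower Bound). Suppose $C\epsilon\sqrt{\log(1/\epsilon)}\le\delta\le1$.

(a) If $\log M\le c\,\delta^2/\epsilon^2$, then $N^*(\epsilon,\delta,M)\ge c\,\epsilon^{-3}/\sqrt{\log(1/\epsilon)}$.

(b) For every $M$, we have $N^*(\epsilon,\delta,M)\ge c\,\delta\,\epsilon^{-3}/\sqrt{\log(1/\epsilon)}$.

The hard instances have $H=2$, scalar states, a Gaussian policy, diagonal $\Lambda$, and $p\le\epsilon^{-2}$. Both $f$ and $\widehat f$ are $1$-Lipschitz in $(s,a)$. Their values differ by at most $\delta$ everywhere, and their Jacobians differ by at most $\delta$ almost everywhere.

**Remark 5.3.** These models already have the Lipschitz constant that spectral normalization aims for, and the horizon is too short for exploding gradients. The obstruction comes from the bias.

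The exponent $\delta^2/\epsilon^2$ cannot be improved.

**Theorem 5.4** (Upper Bound). Suppose $\epsilon/2\le\delta\le1$. If $\log M\ge C(\delta^2/\epsilon^2+\log(1/\epsilon))$, then Algorithm 1 gives
$$N^*(\epsilon,\delta,M)\le C\delta\,\epsilon^{-3}.$$
A variant that does not enumerate selections uses the same number of real episodes, and $\exp(C\delta^3/\epsilon^3)\,\mathrm{poly}(1/\epsilon)$ rollouts and score computations in total.

**Remark 5.5.** A slope of $\epsilon$ needs a distance of $\delta/\epsilon$ to produce a change in value that the model must register. Over that distance, a regular policy can turn an event of probability $\exp(-\Theta(\delta^2/\epsilon^2))$ into a likely one, and it cannot do so for rarer events. The lower bound hides the model's information in such events. The upper bound samples enough to see them.

**Remark 5.6.** Take $M=\epsilon^{-k}$ for a large constant $k$. At $\delta=c\epsilon\sqrt{\log M}$, the learner needs $\widetilde O(\epsilon^{-2})$ real episodes. At $\delta=C\epsilon\sqrt{\log M}$, it needs $\widetilde\Omega(\epsilon^{-3})$. A constant factor in the model error thus costs a factor of almost $1/\epsilon$ in real data.

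The model alone reaches gradient norm $2\delta$, and $N$ real episodes alone reach $O(N^{-1/3})$. With polynomial budgets, no combination is much better.

**Corollary 5.7** (Convergence Rate). For all $M,N\ge1$, no learner with $N$ real episodes and $M$ model queries guarantees, with probability $2/3$,
$$\|\nabla J(\widehat\theta)\|\le c\,\frac{\min\{\delta,\,N^{-1/3}\}}{\sqrt{\log(eMN/\delta)}} .$$

With unlimited queries, Theorem 5.4 gives $O((\delta/N)^{1/3})$. For $N=\delta^{-3}$, the optimal rate is therefore $\widetilde\Theta(\delta)$ with polynomially many queries, but $O(\delta^{4/3})$ with unlimited queries.

A learner that holds the weights of a model can do more than query it. The next result covers this case.

**Theorem 5.8** (Explicit Models). Assume there is an injective one-way function secure against polynomial-size circuits. Fix $\alpha\in(0,1)$ and let $\delta=\epsilon^\alpha$. There are instances with the properties in Theorem 5.2 whose policy and model are computable in time $\mathrm{poly}(1/\epsilon)$, and for which the following holds. Every learner that is given both programs and runs in time $\mathrm{poly}(1/\epsilon)$ needs $c\,\epsilon^{-3}/\sqrt{\log(1/\epsilon)}$ real episodes for all small $\epsilon$.

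Without the time limit, $O(\epsilon^{\alpha-3})$ real episodes suffice by Theorem 5.4.

## 6 Related Work

**Policy Gradient Methods.** Zhang et al. (2023) bound the error of model-based RP methods from above in terms of their bias and variance. We bound what any learner can do about that bias. The model-free rate $O(\epsilon^{-3})$ is known (Shen et al., 2019). Arjevani et al. (2023) prove the corresponding lower bound for stochastic optimization. Paczolay et al. (2026) prove it for policy optimization with an oracle that hides states and actions. In Theorem 5.2, the learner sees trajectories, plays arbitrary actions, and also has an accurate model. Our construction uses the hidden path of Vavasis (1993) and the sequential revelation of Carmon et al. (2020). Its new elements are keys of two sizes and a policy that decodes them while keeping a bounded score.

**Inexact Models.** Abbeel et al. (2006) combine model derivatives with real trajectories. Chayti & Karimireddy (2022) and Woodworth et al. (2023) speed up stochastic optimization using a proxy with a similar Hessian. By (3.1), our hard instances have this similarity. Dong et al. (2021) prove local convergence when a model class contains the true dynamics. Wagenmaker et al. (2024) use an inexact simulator to learn exploration policies. These works do not determine the trade-off between real episodes and model queries.

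**Computational Barriers.** Exponential query bounds are known for convex optimization with erroneous oracles (Singer & Vondrák, 2015) and for online prediction with approximate simulators (Voitovych et al., 2026). Kane et al. (2022) prove a computational–statistical gap for global optimality in RL. Our gap concerns stationarity, which is achievable in polynomial time even without a model. The rejection-sampling coupling in our upper bound is borrowed from smoothed online learning (Haghtalab et al., 2021; Block & Polyanskiy, 2023). Hiding a key behind its image under a one-way function, as in Theorem 5.8, is a standard cryptographic device.

## 7 Conclusion

In the worst case, a model queried $M$ times saves substantial real data only while its error is at most about $\epsilon\sqrt{\log M}$. Any guarantee of savings beyond that level must use structure other than smoothness and uniform accuracy.

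Our hard instances are constructed and the constants are large, so the results do not predict behavior on a particular task. The lower bounds use weight decay, or alternatively the mild requirement on the output in Appendix A.2. Two questions remain open: whether the factor $\sqrt{\log(1/\epsilon)}$ can be removed, and whether the optimal exponent for running time is also $\delta^2/\epsilon^2$.

## A Assumption Clarification

### A.1 Regularity and Accuracy

The constants in Assumption 3.1 only fix the scale of $\theta$. Suppose $\mathbb E\exp(\|S_\theta\|^2/G^2)\le2$, $\mathbb E\|\mathcal H_\theta\|^2\le G^4$ and $\Lambda\preceq G^2I$. Then the parameter $G\theta$ satisfies our conditions, and $\epsilon$ is replaced by $\epsilon/G$.

If each per-step score is bounded by $B_\theta$ and is $L_1$-Lipschitz, one can take $G^2=CH(B_\theta^2+L_1)$. This follows from the martingale bound $\mathbb P(\|S_\theta\|>x)\le2e^{-x^2/(2HB_\theta^2)}$ of Pinelis (1994).

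Suppose $f$ and $\widehat f$ add $\mathcal N(0,\sigma^2I)$ noise to means that differ by at most $e_f$. Conditioning step by step gives
$$\chi^2(P_\theta\,\|\,\widehat P_\theta)\le\exp(He_f^2/\sigma^2)-1. \tag{A.1}$$

### A.2 Weight Decay

Weight decay excludes flat regions at infinity. The lower bounds also hold with $\Lambda=0$ if the output must additionally satisfy $J(\widehat\theta)>J(0)-1/5$.

To see this, take a hard instance and let $\Omega=\frac12\theta^\top\Lambda\theta$. Let $\zeta$ be smooth and nondecreasing, with $\zeta(x)=x$ on $[0,2]$ and $\zeta=3$ on $[4,\infty)$. Add an independent action coordinate
$$a^\circ\sim\mathcal N\big(\sqrt2\,\Phi^{-1}((7-2\zeta(\Omega))/8),\,1\big),$$
and use the return $(R+4\Phi(a^\circ))/5$ with no penalty. The new mean has bounded first and second derivatives, because $\|\nabla\Omega\|^2\le2\Omega$. The new objective equals $(J+3.5)/5$ where $\Omega<2$. Elsewhere it is at most $0.5$, while at the origin it is at least $0.7$. After a constant rescaling of $\theta$, any admissible output is thus $O(\epsilon)$-stationary for the original instance.

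## B Proofs

### B.1 Proof of Proposition 5.1

*Proof.* Let $e_k=v_k-\Lambda\theta_k-\nabla J(\theta_k)$. At a refresh step, $\mathbb E\|e_k\|^2\le u^2$. By (2.1), each other step adds a martingale difference with second moment at most $u^3$. There are fewer than $1/u$ such steps between refreshes, so $\mathbb E\|e_k\|^2\le2u^2$ for all $k$.

Since $J$ is $2$-smooth,
$$J(\theta_{k+1})\ge J(\theta_k)+u\big(\|\nabla J(\theta_k)\|-2\|e_k\|\big)-u^2.$$
Summing over $k$ and restricting to the event that the gain is at most $\Gamma$ gives
$$\mathbb E\big[\|\nabla J(\theta_{\rm out})\|\,\mathbf 1\{\text{gain}\le\Gamma\}\big]\le\Gamma/K+4u\le\epsilon/10.$$
Markov's inequality proves the first claim.

From $\theta_0=0$ the gain is at most $1$, which gives the second claim. For the third, run the routine in the model with accuracy $\epsilon/2$ and apply (3.1). ∎

### B.2 Proof of Theorem 5.2

The instance is a chain of hidden keys. An action that presents one key unlocks a weak signal about the next. Occasional keys are much longer than the others, and the model sees only those. The model can confirm a correct long key, but gives no help in finding it.

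**Parameters.** Take integers $m,n\ge2$ and $w\ge1$, and a scale $\eta>0$. Put $\nu=e^{-w^2/8}$. For a small universal constant $c_1$, we require
$$m\le n+1,\qquad\eta nw\le c_1,\qquad\eta mw\le c_1\delta,\qquad nw\sqrt\nu\le c_1. \tag{B.1}$$
Link $i\in\{1,\dots,n\}$ is *wide* if $m$ divides $i$, and *narrow* otherwise. Set $w_i=mw$ for wide links and $w_i=w$ for narrow links. Let $b(i)=m\lfloor i/m\rfloor$, and write $[x]_0^1=\min\{\max\{x,0\},1\}$.

**Keys.** Let $\mathcal C_i$ be a set of $\lceil e^{w_i^2/32}\rceil$ unit vectors in $\mathbb R^{w_i^2}$ with pairwise inner products at most $1/4$. Such a set can be chosen greedily, because a cap $\{\langle c,\cdot\rangle>1/4\}$ of the unit sphere in $\mathbb R^d$ has measure at most $e^{-d/32}$ (Ball, 1997, Lemma 2.2). The sets are known, and each contains one hidden key $c_i$.

For a codeword $c$, define
$$\ell_c(y)=5\langle c,y\rangle-4\|y\|.$$
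This function is $9$-Lipschitz, is at most $\|y\|$, and increases in the direction $c$. Distinct codewords satisfy $5\|c+c'\|\le5\sqrt{5/2}<8$. Therefore
$$\text{for each }y,\text{ at most one }c\in\mathcal C_i\text{ has }\ell_c(y)>0. \tag{B.2}$$

**Policy.** Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define the decoder
$$D_i(y)=\sum_{c\in\mathcal C_i}\phi(\ell_c(y))\,c.$$
The parameter is $\theta=(t,x_1,\dots,x_n)$, with $t\in\mathbb R$ and $x_i\in\mathbb R^{w_i^2}$. Write $y_i=x_i/w_i$.

The first action is drawn from $\mathcal N(t,1)$. It becomes the next state $s$, in both the environment and the model. The second action is $a=(a_i,a_i')_{i\le n}$, where
$$a_i=80\,w_i\,\omega_i(s)D_i(y_i)+\varsigma_i,\qquad a_i'=\omega_i(s)\,y_i+\varsigma_i',$$
and the noises are independent standard Gaussian vectors. The window is $\omega_i(s)=[5-|s-iw|/w_i']_0^1$, where $w_i'=mw$ if $m$ divides $i$ or $i+1$, and $w_i'=w$ otherwise. At most $30$ windows are nonzero at any $s$. The policy does not depend on the hidden keys.

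**Dynamics.** Each key has a strict test and a loose test:
$$X_i=[\ell_{c_i}(a_i)/w_i-55]_0^1,\qquad Y_i=[\ell_{c_i}(a_i)/w_i-18]_0^1.$$
Let $X_i^*$ be the product of $X_l$ over the set $\{i,b(i)\}\setminus\{0\}$, and define $Y_i^*$ in the same way. Thus $X_0^*=Y_0^*=1$. Both are set to $0$ for $i>n$.

For $j=0,\dots,n$, define
$$\widehat V(jw,a)=4w\,b(j)X^*_{b(j)},\qquad V(jw,a)=\widehat V(jw,a)+4w\,(j-b(j))X_j^*.$$
Interpolate both functions linearly in $s$, and extend them as constants outside $[0,nw]$.

Let $\psi_i(s)=[3-|s-iw|/w_i]_0^1$ and $I_i=\{i-1,\ i,\ i+w_i/w\}$. Define
$$G(s,a)=\frac1{48}\sum_{i=1}^n w_i\,\psi_i(s)\,\Phi(\langle c_i,a_i'\rangle)\sum_{l\in I_i}Y_l^*.$$
We call the $i$-th summand *guide $i$*. At most $12$ of the $\psi_i$ are nonzero at any $s$, and at almost every $s$ at most $4$ have nonzero derivative. Hence
$$0\le G\le mw,\qquad|\partial_sG|\le1/4. \tag{B.3}$$

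Set
$$\rho=V+G-\min\{|s|,2nw\},\qquad\widehat\rho=\widehat V-\min\{|s|,2nw\}.$$
The final state is
$$s_2=\sqrt2\,\Phi^{-1}\big(\tfrac12+\eta\rho(s,a)\big)+\xi,\qquad\xi\sim\mathcal N(0,1).$$
The model uses $\widehat\rho$ in place of $\rho$. The return is $R=\Phi(s_2)$, so $\mathbb E[R\mid s,a]=\frac12+\eta\rho$.

Finally, let $\kappa=\Phi'(4)/1800$, and choose the diagonal weight decay so that
$$J=\tfrac12+\eta F,\qquad F(\theta)=\mathbb E\rho-\frac{t^2}{4nw}-\frac\kappa2\sum_i\frac{\|x_i\|^2}{w_i}.$$

*Proof of Theorem 5.2.* We use Lemmas B.1–B.3 below. By Lemma B.1, the instance is admissible after $\theta$ is rescaled by a universal constant $C_0$. Choose $\eta=4C_0\epsilon/\kappa$. By Lemma B.2, every $\epsilon$-stationary point of the rescaled problem has $\ell_{c_n}(y_n)>0$.

Set $w=\lceil30\sqrt{\log(1/\epsilon)}\rceil$ and $m=\lfloor c_1\delta/(\eta w)\rfloor$. If the constant $C$ in the theorem is large enough, then $m\ge3$ and $\epsilon$ is as small as we need. For (a), take $n=\lfloor c_1/(\eta w)\rfloor$. For (b), take $n=m-1$, so that there are no wide links. In both cases (B.1) holds, and $p\le1+2(nw)(mw)\le\epsilon^{-2}$.

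Let $N=(n-1)\lfloor\eta^{-2}\rfloor$. Then $n\le\epsilon^{-1}$ and $N+1\le\epsilon^{-3}$, so the narrow links contribute at most $\epsilon^4$ to the bound in Lemma B.3. In case (a) we have $mw\ge c_1\delta/(2\eta)$. For small $c$, the hypothesis on $M$ therefore gives $\log M\le m^2w^2/128$, and the wide links contribute at most
$$\epsilon^{-1}\sqrt{3\epsilon^{-3}}\;e^{-m^2w^2/256}\le\epsilon^4.$$
Thus, for some choice of keys, a learner with $N$ real episodes succeeds with probability at most $2\epsilon^4<2/3$. In each case $N$ has the order claimed. ∎

**Lemma B.1** (Admissibility). Under (B.1), the instance has the Lipschitz and accuracy properties in Theorem 5.2 and satisfies Assumption 3.2. It satisfies Assumption 3.1 in the parameter $C_0\theta$, for a universal $C_0\ge1$.

*Proof.* Near any point, at most one term of $D_i$ is nonzero, and on its support $\|y\|\ge1/2$. So $\nabla D_i$ has rank at most one, and the first two derivatives of $D_i$ are bounded by a universal constant. The map $x_i\mapsto y_i$ has Frobenius norm $1$. Since at most $30$ links are active, the Jacobian of the action mean with respect to $x$ has Frobenius norm at most $C$.

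The $t$-component of the score is standard normal. Given $s$, the rest of the score is Gaussian with covariance of trace at most $C$. The matrix $\nabla S_\theta$ is a bounded matrix plus at most $30$ terms, each a bounded matrix times a standard normal variable $\langle\varsigma_i,c\rangle$. Assumption 3.1 follows after rescaling. Also $\Lambda\preceq I$, because $\eta\le1$.

We have $|\rho|,|\widehat\rho|\le8nw$, so $|\eta\rho|,|\eta\widehat\rho|\le1/4$. On this range, $x\mapsto\sqrt2\Phi^{-1}(\frac12+x)$ is $5$-Lipschitz and has bounded second derivative. Each test is $(9/w_i)$-Lipschitz, and only a bounded number of terms are nonzero at each $s$. Consequently,
$$|\rho-\widehat\rho|\le5mw,\qquad\|\nabla(\rho-\widehat\rho)\|\le Cmw,\qquad\|\nabla\widehat\rho\|\le Cn.$$
Both final transitions are thus $C\eta nw$-Lipschitz, and their values and Jacobians differ by at most $C\eta mw$. For small $c_1$, these bounds are at most $1$ and $\delta/2$. The transitions differ at one step only, so (A.1) gives $\chi^2\le e^{\delta^2/4}-1\le\delta^2$. ∎

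**Lemma B.2** (Stationary Points Reveal the Last Key). Under (B.1), if $\|\nabla F(\theta)\|<\kappa/2$, then $\ell_{c_n}(y_n)>0$.

*Proof.* Let $z_i=\phi(\ell_{c_i}(y_i))$. We assume $\|\nabla F(\theta)\|<\kappa/2$ and show that $z_n=1$.

*Step 1: averaging over the second action.* Link $i$ enters $\rho(s,\cdot)$ only if $|s-iw|\le4w_i'$, and then $\omega_i(s)=1$. Let a bar denote expectation over $a$ with all windows equal to $1$. The factors in each product are independent. Hence $\mathbb E[\rho\mid s]$ is obtained by the replacements
$$X_i\to\bar X_i,\qquad Y_i\to\bar Y_i,\qquad\Phi(\langle c_i,a_i'\rangle)\to\Phi(\langle c_i,y_i\rangle/\sqrt2).$$
These three quantities depend only on $x_i$. The partial derivatives of $\mathbb E[\rho\mid s]$ with respect to $\bar X_i$ and $\bar Y_i$ lie in $[0,4nw]$.

Let $\mu_i=80w_iD_i(y_i)$. If $z_i>0$, then $\mu_i=80w_iz_ic_i$ and $\ell_{c_i}(\mu_i)=80w_iz_i$. If $z_i=0$, then $\ell_{c_i}(\mu_i)\le0$. By Gaussian concentration, $\|\varsigma_i\|\le2w_i$ with probability at least $1-\nu$. On that event, $|\ell_{c_i}(a_i)-\ell_{c_i}(\mu_i)|\le18w_i$. Therefore
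$$z_i=0\Rightarrow\bar X_i,\bar Y_i\le\nu,\qquad\bar X_i>\nu\Rightarrow\bar Y_i\ge1-\nu,\qquad z_i=1\Rightarrow\bar X_i\ge1-\nu. \tag{B.4}$$
For the middle implication, note that $\bar X_i>\nu$ forces $\ell_{c_i}(\mu_i)>37w_i$.

*Step 2: guided links have $z_i=1$.* Call link $i$ *guided* if $|t-iw|\le\frac32w_i$ and $\bar Y_l^*\ge\frac12$ for some $l\in I_i$. Suppose such a link has $z_i<1$. Write $y_i=\gamma c_i+y_\perp$ with $y_\perp\perp c_i$. If $\gamma\ge5$ and $\|y_\perp\|\le1$, then $\ell_{c_i}(y_i)\ge1$, which is excluded. So one of two cases holds.

- If $\|y_\perp\|>1$, move $x_i$ in the direction $e=-y_\perp/\|y_\perp\|$. This leaves $\langle c_i,y_i\rangle$ unchanged, and the weight decay contributes at least $\kappa$ to $\partial_eF$.
- If $\gamma<5$, move $x_i$ in the direction $e=c_i$. The weight decay contributes $-\kappa\gamma$. Since $\mathbb E\psi_i(s)\ge1-\nu\ge\frac12$, the factor $\Phi(\gamma/\sqrt2)$ contributes at least $\Phi'(\gamma/\sqrt2)/300$. This is positive, and is at least $6\kappa$ for $\gamma\in[-1,5]$. The two contributions thus sum to at least $\kappa$.

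It remains to bound the contributions through $\bar X_i$ and $\bar Y_i$. If $z_i>0$, both choices of $e$ give $\partial_ez_i\ge0$. The tests are nondecreasing in the direction $c_i$, so these contributions are nonnegative. If $z_i=0$, then Cauchy–Schwarz and (B.4) give
$$|\partial_e\bar Y_i|=\big|\mathbb E[Y_i\langle\varsigma_i,\partial_e\mu_i\rangle]\big|\le C\sqrt\nu,$$
and the same holds for $\bar X_i$. In all cases $\partial_eF\ge\kappa-Cnw\sqrt\nu\ge\kappa/2$, a contradiction.

*Step 3: the derivative in $t$.* Let $d_l$ be the slope of $\bar V$ on $((l-1)w,lw)$. It is zero unless $1\le l\le n$, and $|d_l|\le4n$. For $1\le l\le n$,
$$d_l\le4n\bar X_l^*,\qquad\text{and}\qquad d_l\ge4-8n\nu\ \text{ if }z_i=1\text{ for all }i\in\{l,b(l)\}\setminus\{0\}. \tag{B.5}$$
For the first bound, $\widehat V$ is constant on the interval when $l$ is narrow, and $\bar V(lw)=4wl\bar X_l^*$ when $l$ is wide. For the second, $\bar V(lw)\ge4wl(1-2\nu)$ by (B.4), while $\bar V((l-1)w)\le4w(l-1)$.

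By (B.3), $\partial_tF$ is within $1/4$ of $\mathbb E[\partial_s\bar V]-g(t)$, where
$$g(t)=\mathbb E\big[\operatorname{sgn}(s)\mathbf 1\{|s|<2nw\}\big]+\frac t{2nw}.$$
The function $g$ is odd, and both of its terms are nonnegative for $t\ge0$. We have $g(t)\ge3/4$ for $t\ge w/2$: the first term gives this up to $t=3nw/2$, and the second gives it beyond. Also $g(t)\le3/2$ for $t\le nw$.

Let $j$ be an integer nearest to $t/w$. With probability at least $1-\nu$ we have $|s-t|<w/2$, and then $\partial_s\bar V\in\{d_j,d_{j+1}\}$. There are four cases.

1. Suppose $j\le-1$. Then $d_j=d_{j+1}=0$ and $g(t)\le-3/4$, so $\partial_tF\ge1/4$.
2. Suppose $j=0$. Link $1$ is guided, because $Y_0^*=1$, so $z_1=1$. By (B.5), $\bar V-|s|$ has slope at least $1$ on $(-w,w)$. As $t/(2nw)\le1/8$, we again get $\partial_tF\ge1/4$.
3. Suppose $j\ge1$ and $\bar X_j^*,\bar X_{j+1}^*\le\nu$. By (B.5), $\partial_tF\le8n\nu-\frac34+\frac14\le-\frac14$.
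4. Suppose $j\ge1$ and $\bar X_l^*>\nu$ for some $l\in\{j,j+1\}$.

The first three cases contradict $\|\nabla F\|<\kappa/2$, so the fourth holds. Then $l\le n$, and (B.4) gives $\bar Y_l^*,\bar Y_{b(l)}^*\ge\frac12$.

Every link $i\in\{j,j+1,b(j)\}\cap[1,n]$ is now guided. Each satisfies $|t-iw|\le\frac32w_i$. If $i$ is narrow or $i=j+1$, then $l\in I_i$. If $i=b(j)$, then $b(l)\in\{i,i+m\}\subset I_i$. By Step 2, all these links have $z_i=1$.

Note that $b(j+1)\in\{b(j),j+1\}$. If $j<n$, then (B.5) gives $d_j,d_{j+1}\ge4-8n\nu$ and hence $\partial_tF\ge1$, a contradiction. So $j=n$ and $z_n=1$. ∎

**Lemma B.3** (Keys Are Learned One at a Time). Draw the keys independently and uniformly. A learner with $N=(n-1)\lfloor\eta^{-2}\rfloor$ real episodes and $M$ model queries returns a point with $\ell_{c_n}(y_n)>0$ with probability at most
$$\sum_{i=1}^n\sqrt{N_i}\;e^{-w_i^2/128},$$
where $N_i=N+1$ for narrow links and $N_i=N+1+2M$ for wide links.

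*Proof.* We may assume the learner uses exactly $N$ real episodes. Divide the interaction into $n$ periods. For $j<n$, period $j$ ends with real episode number $j\lfloor\eta^{-2}\rfloor$. Period $n$ contains the remaining model queries and the output.

An action *hits* link $i$ if $\ell_{c_i}(a_i)>0$. If it does not, then $X_i$ and $Y_i$ vanish on the unit ball around it. The output hits link $n$ if $\ell_{c_n}(y_n)>0$.

Consider a *truncated experiment*. During period $j$, it replaces $X_i$ and $Y_i$ by zero for all $i\ge j$, in both the environment and the model. The model in period $j$ then depends only on $c_1,\dots,c_{j-1}$. Since $\min I_i=i-1$, every guide $i>j$ vanishes. So the environment depends only on $c_1,\dots,c_j$. It depends on $c_j$ only through guide $j$, which is now at most $w_j/48$.

Let $E_i$ be the event that link $i$ is hit during periods $1,\dots,i$ of the truncated experiment. Here we count real actions, model evaluations if $i$ is wide, and the output if $i=n$. The model contains no narrow tests. If no $E_i$ occurs, induction over the interaction shows that the original experiment, run with the same randomness, has the same transcript. Its output then does not hit link $n$. It therefore suffices to bound each $\mathbb P(E_i)$.

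Let $\mathbb Q_i$ be the truncated experiment through period $i$, with guide $i$ also deleted. Under $\mathbb Q_i$, the transcript is independent of $c_i$. By (B.2),
$$\mathbb Q_i(E_i)\le N_ie^{-w_i^2/32}.$$
Restoring the guide shifts the means of at most $\eta^{-2}$ Gaussian observations of unit variance. Each shift is at most $5\eta w_i/48\le\eta w_i/8$. By successive conditioning, the likelihood ratio has second moment at most $e^{w_i^2/64}$ under $\mathbb Q_i$. Cauchy–Schwarz gives
$$\mathbb P(E_i)\le\big(e^{w_i^2/64}\cdot N_ie^{-w_i^2/32}\big)^{1/2}=\sqrt{N_i}\,e^{-w_i^2/128}.\qquad∎$$

### B.3 Proof of Theorem 5.4

*Proof.* Here $K=O(\delta/\epsilon)$, $N_0=O(\delta\epsilon^{-3})$, and $\log\lambda=O(\delta^2/\epsilon^2+\log(1/\epsilon))$. Algorithm 1 has at most $2/\delta$ rounds, each using $rN_0B+B'$ model queries. It uses $N_0$ real episodes in total. Both budgets are as claimed, so it remains to prove correctness.

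Fix a round and condition on its starting point $\theta$. Let $\|\theta'-\theta\|\le K$, and let $A$ be an event with $\widehat P_\theta(A)\le1/\lambda$. Lemma B.4 below, Cauchy–Schwarz and Assumption 3.2 give
$$\widehat P_{\theta'}(A)\le\beta^2,\qquad P_{\theta'}(A)\le\big((1+\delta^2)\widehat P_{\theta'}(A)\big)^{1/2}\le2\beta. \tag{B.6}$$

*The estimates are accurate.* We have $W_{\theta'}=d\widehat P_{\theta'}/d\widehat P_\theta$. By Markov's inequality, (B.6) applies to $\{W_{\theta'}>\lambda\}$. The truncation in step 3 therefore causes a bias of at most $\beta^2\le\delta/2$. There are at most $rB^{N_0}+1$ candidates, and they are independent of the fresh sample. By Hoeffding's inequality, all estimates are within $\delta$ of $\widehat J$, except with probability $\delta/40$.

*The candidates imitate real runs.* We couple a real run of $\mathrm{Ascent}(\theta,\Gamma)$ with one selection from the pools. This selection is used only in the analysis.

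When the run requests an episode at $\theta'$, let $L=dP_{\theta'}/d\widehat P_\theta$. Scan the next pool, accept each trajectory with probability $\min\{L,\lambda\}/\lambda$, and select the first one accepted. By (B.6) applied to $\{L>\lambda\}$, the measure $\min\{L,\lambda\}\,d\widehat P_\theta$ has mass at least $1-2\beta$. Both $P_{\theta'}$ and the law of the accepted trajectory dominate this measure. These two laws are therefore within $2\beta$ in total variation. The probability that nothing is accepted is at most $e^{-B/(2\lambda)}\le\beta$.

The pools are independent, so the two runs can be coupled to agree except with probability $3\beta N_0\le0.02$.

Call $\theta$ *improvable* if a real run from $\theta$ gains more than $7\delta$ with probability at least $0.1$. In that case, each repetition in step 2 produces a candidate with $J(\theta')>J(\theta)+7\delta$ with probability at least $0.08$. All $r$ repetitions fail to do so with probability at most $\delta/40$.

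*The search ends at a good point.* With probability at least $0.9$, neither failure occurs in any round. On this event, every move raises $\widehat J$ by at least $\delta$. Since $\widehat J(0)\ge0$ and $\widehat J\le1$, the loop ends with a round in which no move is made.

The final point is not improvable. Otherwise some candidate would gain more than $7\delta$ in $J$, hence more than $5\delta$ in $\widehat J$, and hence more than $3\delta$ in the estimates. By Proposition 5.1, the total failure probability is at most $0.3$.

*The variant.* Replace step 2 by independent runs of $\mathrm{Ascent}(\theta,\Gamma)$ in the model. The likelihood ratio of a real run to a model run has second moment at most $(1+\delta^2)^{N_0}$. An event of real probability at least $0.1$ therefore has model probability at least $0.01e^{-N_0\delta^2}$.

So $r'=\lceil100e^{N_0\delta^2}\log(40/\delta)\rceil$ model runs give the same guarantee as step 2. In step 3, evaluate each candidate with $O(\delta^{-2}\log(r'/\delta))$ on-policy model rollouts. The rest of the argument is unchanged, and $N_0\delta^2=O(\delta^3/\epsilon^3)$. ∎

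**Lemma B.4** (Rare Events Stay Rare). For every event $A$ of positive model probability, the map $\theta\mapsto\sqrt{\log(2/\widehat P_\theta(A))}$ is $\frac12$-Lipschitz.

*Proof.* The laws $\widehat P_\theta$ are mutually absolutely continuous, so $q(\theta)=\widehat P_\theta(A)$ is positive everywhere. Jensen's inequality and Assumption 3.1 give
$$\exp\big(\mathbb E[\|S_\theta\|\mid A]^2\big)\le\mathbb E\big[e^{\|S_\theta\|^2}\mid A\big]\le2/q.$$
Hence $\|\nabla q\|=\|\mathbb E[S_\theta\mathbf 1_A]\|\le q\sqrt{\log(2/q)}$. The chain rule completes the proof. ∎

### B.4 Proof of Corollary 5.7

*Proof.* Let $\mathcal L=\log(eMN/\delta)$ and $\epsilon=c'\min\{\delta,N^{-1/3}\}/\sqrt{\mathcal L}$. Then
$$\log(1/\epsilon)\le(2+\log(1/c'))\mathcal L,\qquad\delta^2/\epsilon^2\ge\mathcal L/c'^2,\qquad\epsilon^{-3}\ge N\mathcal L^{3/2}/c'^3.$$
For a small universal $c'$, Theorem 5.2(a) applies and gives $N^*(\epsilon,\delta,M)>N$. ∎

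### B.5 Proof of Theorem 5.8

*Proof.* Actions and observations are represented with polynomially many bits. We use the instance for Theorem 5.2(a) and change only the wide codes. Each narrow code has size $\mathrm{poly}(1/\epsilon)$ and is listed explicitly.

*The wide codes.* Take a prime $q\in[mw/2,mw]$. Read a string of $\lfloor q/16\rfloor$ bits as the coefficients of a polynomial $P$ over $\mathbb F_q$. Its codeword in $\mathbb R^{q\times q}$, padded with zeros to dimension $m^2w^2$, has entries $q^{-1/2}$ at the positions $(k,P(k))$ and zeros elsewhere. Distinct codewords have inner product at most $1/16$. Lemmas B.1 and B.2 use only the bound on inner products, so they remain valid.

Suppose $\ell_c(a)>0$ for the codeword $c$ of $P$. Choose a largest entry in each row of $a$, and let $\varrho$ be the fraction of rows $k$ in which it is not in column $P(k)$. In such a row, $a_{k,P(k)}$ is at most $1/\sqrt2$ times the row norm. Cauchy–Schwarz gives
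$$0.8\|a\|<\langle c,a\rangle\le\sqrt{1-\varrho/2}\,\|a\|.$$
So more than $0.28q$ rows are correct.

The algorithm of Guruswami & Sudan (1999) lists, in polynomial time, all polynomials of degree at most $D$ that agree with a word of length $q$ in more than $\sqrt{Dq}$ places. Here $\sqrt{Dq}\le q/4$, so its list contains $c$. This makes the policy efficiently computable.

Let $\mathsf h$ be the one-way function, applied to a codeword through its bit string. The model's program stores $\mathsf h(c_i)$ for each wide link. To compute $X_i$, it searches the decoded list for a codeword with that image, and returns zero if there is none. By injectivity, this computes $\widehat f$ correctly.

*Hardness.* Repeat the proof of Lemma B.3, giving no real episodes to the periods with wide indices. This reduces $N$ by a factor of at most two. There are no model queries, since the learner runs the program itself. For narrow $i$, the stored images are independent of $c_i$, so the bound on $\mathbb P(E_i)$ is unchanged.

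For wide $i$, the truncated experiment through period $i$ depends on $c_i$ only through $\mathsf h(c_i)$. Given this image, an inverter samples the other keys and simulates the experiment, with negligible error in total variation. It decodes every action and the output, and tests the resulting lists against the image. It recovers $c_i$ whenever $E_i$ occurs.

The key length is $\Theta(\epsilon^{\alpha-1})$, so the inverter has size polynomial in the key length. Hence $\mathbb P(E_i)$ is negligible, uniformly over wide $i$. The learner's success probability therefore tends to zero. ∎
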